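\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathcal{R}}
\DeclareMathOperator{\osc}{osc}

\title{Sharp Bounds on the Noise-Sampling Error of $(f,\Gamma)$-GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative adversarial network (GAN) is fitted using $n$ data points and $m$ samples from a noise source. Birrell (2025) bounded the error of $(f,\Gamma)$-GANs, whose objectives are nonlinear, and controlled the contribution of the noise by the same Rademacher complexity that appears for integral probability metrics (IPMs). We determine how far this term can be improved for $s$-H\"older discriminators on $[0,1]^d$, where $d\geq3$ and $s>d/(d-2)$. Every generator class satisfying the zero-approximation-error hypothesis of that work has Rademacher term at least of order $\omega=\min\{m^{-1/d},n^{1/2-1/d}m^{-1/2}\}$. For a nonlinear objective, the term can be replaced by $\omega^{2s/(s+1)}$ for a suitable generator class, and by nothing of smaller order for any such class, as long as it dominates the data error. When $s<d/2$ we remove the hypothesis on the generator. Over all noise sources and generator classes, the best error bound for approximate empirical minimizers is then of order $n^{-s/d}+m^{-s/(d+s-1)}$, compared with $n^{-s/d}+m^{-s/(d+2s-2)}$ for the IPM. Our upper and lower bounds match up to constants, uniformly along the interpolation between the two objectives.
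\end{abstract}

\section{Introduction}
A GAN \citep{GAN} approximates a target distribution $Q$ by the pushforward $P_\theta=(\Phi_\theta)_\#P_Z$ of a noise source $P_Z$. In an $(f,\Gamma)$-GAN \citep{BDKPR} the discrepancy being minimized is
\begin{equation}
D_f^\Gamma(Q\|P)\coloneqq\sup_{h\in\Gamma}\{Qh-\Lambda_f^P[h]\},\qquad
\Lambda_f^P[h]\coloneqq\inf_{t\in\mathbb{R}}\{t+Pf^*(h-t)\}.
\end{equation}
Here $Ph=\int h\,dP$, $\Gamma$ is the discriminator space, and $f^*$ is the Legendre transform of a convex function $f$. Replacing $\Lambda_f^P[h]$ by $Ph$ gives the IPM $d_\Gamma(Q,P)$. Training minimizes $D_f^\Gamma(Q_n\|P_{\theta,m})$, where $Q_n$ is the empirical measure of $n$ data points and $P_{\theta,m}$ is that of $\Phi_\theta(Z_1),\dots,\Phi_\theta(Z_m)$, for noise samples $Z_i\sim P_Z$. All samples are independent.

\citet{Birrell} proved finite-sample error bounds for this estimator. The tighter of the two bounds in his Theorem 3.7 assumes that
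\begin{equation}\label{eq:memorize}
\inf_{\theta}D_f^\Gamma(\mu\|P_\theta)=0\quad\text{for every $n$-point empirical measure }\mu .
\end{equation}
We call such a generator class \emph{memorizing}. Sufficiently large ReLU networks have this property \citep{YLW}. In expectation, and with no discriminator approximation, the bound says that an $\epsilon_{opt}$-approximate minimizer $\theta^*$ satisfies
\begin{equation}\label{eq:Birrell}
\E D_f^\Gamma(Q\|P_{\theta^*})\leq\epsilon_{opt}+2\Rad_{\Gamma,Q,n}+4\mathcal{K}_{f,\Gamma\circ\Phi,P_Z,m},
\end{equation}
where $\Rad$ denotes Rademacher complexity and the noise term obeys $\mathcal{K}_{f,\Gamma\circ\Phi,P_Z,m}\geq\Rad_{\Gamma\circ\Phi,P_Z,m}$.

Birrell points out that the noise term can be made negligible by taking $m\gg n$. However, \eqref{eq:memorize} forces the generator class to be large, and the noise term grows with the class. We ask how small this term can be for the best possible generator, and whether it has the right order when the objective is nonlinear.

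\subsection{Summary of Results}\label{sec:summary}
Let $\Gamma$ be the unit $s$-H\"older ball on $[0,1]^d$, with $d\geq3$. To include the IPM limit we work with
\[
D_\lambda\coloneqq D_{f/\lambda}^\Gamma\quad(0<\lambda\leq1),\qquad D_0\coloneqq d_\Gamma .
\]
The data error satisfies $\E d_\Gamma(Q_n,Q)\leq Cr_n$, where $r_n$ equals $n^{-s/d}$, $n^{-1/2}\log(2n)$ or $n^{-1/2}$ according as $s<d/2$, $s=d/2$ or $s>d/2$ \citep[Section 2.2.3]{Huang}. The noise error is governed by
\begin{equation}\label{eq:rates}
\omega_{n,m}\coloneqq\min\{m^{-1/d},\,n^{1/2-1/d}m^{-1/2}\},\qquad
\psi_{n,m}\coloneqq\omega_{n,m}\min\{1,\omega_{n,m}/\lambda\}^{\frac{s-1}{s+1}} .
\end{equation}
Thus $\psi=\omega$ when $\lambda=0$, and $\psi=\omega^{2s/(s+1)}$ when $\lambda=1$.

Theorem \ref{thm:gap} shows that the noise term in \eqref{eq:Birrell} is at least $c\,\omega_{n,m}$ for every memorizing class. To compare this with the actual error, define, for $A\geq1$,
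\begin{align}
\epsilon_{opt}(\theta)&\coloneqq D_\lambda(Q_n\|P_{\theta,m})-\inf_{\theta'}D_\lambda(Q_n\|P_{\theta',m}),\notag\\
\mathcal{E}_A(\Phi)&\coloneqq\sup_Q\E\sup_\theta\{D_\lambda(Q\|P_\theta)-A\,\epsilon_{opt}(\theta)\}.\label{eq:E}
\end{align}
This is the smallest expected remainder in a bound that covers all targets and all approximate minimizers. The proof of \eqref{eq:Birrell} bounds it with $A=1$. For $s>d/(d-2)$ and any sufficiently large constant $A$, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:main1}
r_n+\inf_{\Phi\text{ memorizing}}\mathcal{E}_A(\Phi)\asymp r_n+\psi_{n,m}.
\end{equation}
If also $s<d/2$, it gives
\begin{equation}\label{eq:main2}
\inf_{\Phi}\mathcal{E}_A(\Phi)\asymp n^{-s/d}+\min\Big\{m^{-\frac{s}{d+2s-2}},\ \big(\lambda^{1-1/s}m\big)^{-\frac{s}{d+s-1}}\Big\},
\end{equation}
where the infimum is over all noise sources and all generator classes. The constants do not depend on $\lambda$, and the lower bounds hold for every $A\geq1$. Nonlinearity of the objective therefore changes the exponent of the noise error. Table \ref{table} gives the resulting sample sizes.

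\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & $s<d/2$ & $s>d/2$\\
\midrule
Required by the bound \eqref{eq:Birrell} & $n^{1+2(s-1)/d}$ & $n^{2-2/d}$\\
Necessary and sufficient for $\lambda=0$ & $n^{1+2(s-1)/d}$ & $n^{2-2/d}$\\
Necessary and sufficient for $\lambda=1$ & $n^{1+(s-1)/d}$ & $n^{3/2+1/(2s)-2/d}$\\
\bottomrule
\end{tabular}
\caption{Order of $m$ needed for error $O(r_n)$ with the best memorizing class, for $d\geq4$ and $s>d/(d-2)$.}\label{table}
\end{table}

The exponent has the following heuristic explanation. Among the many generators in a memorizing class, some displace the sampled points systematically by a distance $\omega$. A discriminator of wavelength $\ell$ has slope $\ell^{s-1}$, so it gains $\ell^{s-1}\omega$ from this displacement. The nonlinear objective charges it $\lambda\ell^{2s}$ for its variance. Balancing the two gives $\psi$.

\subsection{Comparison with Earlier Work}
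\begin{enumerate}
\item Besides \citet{Birrell}, the closest work is \citet{Huang}. For H\"older IPMs and ReLU networks they show that $m\gtrsim n^{2+2s/d}\log^6n$ suffices for the rate $r_n$. \citet{Liang} and \citet{CB} also prove upper bounds with a finite noise sample. The minimax lower bounds of \citet{Singh} and \citet{Liang} concern $n$. We know of no earlier lower bound in $m$ for a nonlinear objective, or of a result showing that the objective changes the exponent of $m$.

\item It is well known that a variance penalty can improve rates \citep{BBM,LRS}. The new difficulty here is that the variance is taken under $P_\theta$, which may be any discrete measure, while one noise sample must serve all $\theta$. Our generator sorts the atoms of $P_\theta$ in coordinates given by local orthonormal polynomials. It builds on sorting along space-filling curves \citep{GC}, on orderings with low crossing number \citep{CW}, and on the use of the Christoffel function in least squares \citep{CM}. Space-filling generators also appear in \citet{BT}.

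\item Our lower bound starts from the large metric entropy of spaces of probability measures \citep[see, e.g.,][]{Kloeckner} and from Sudakov minoration. To obtain a single target on which the GAN fails, we amplify an event of small probability by concentration of measure, in the spirit of the blowing-up lemma \citep{AGK}.
\end{enumerate}

\section{Properties of $D_\lambda$ and $\Gamma$}\label{sec:properties}
This section fixes the setting and records three lemmas, which are proved in Appendix \ref{app:proofs}. The results that we quote from the literature are stated in Appendix \ref{app:tools}.

\begin{assumption}\label{assump}
Throughout, $d\geq3$, $s\geq1$, $q\coloneqq\lceil s\rceil-1$ and $\X=[0,1]^d$.
\begin{enumerate}
\item $\Gamma$ consists of the functions on $\X$ whose derivatives of order at most $q$ are bounded by $1$, and whose derivatives of order $q$ are $(s-q)$-H\"older with constant $1$.
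\item $f$ is convex on an open subinterval of $(0,\infty)$ containing $1$ and is $C^2$ near $1$. Moreover $f(1)=0$, $f''(1)>0$, and $f^*$ is finite near $f'(1)+2$.
\item A generator class $\Phi$ consists of a probability space $(\mathcal{Z},P_Z)$, a separable metric space $\Theta$, and measurable maps $\Phi_\theta:\mathcal{Z}\to\X$ that are pointwise continuous in $\theta$.
\end{enumerate}
\end{assumption}
These conditions place us within the framework of \citet{Birrell}, and as there they make all suprema measurable. They cover the KL divergence, the $\alpha$-divergences with $\alpha>1$, and the Jensen--Shannon divergence multiplied by $3$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, all constants depend only on $(d,s,f)$.

The class $\Gamma$ is convex and symmetric, and there is $\kappa\geq2$ with $h^2\in\kappa\Gamma$ for all $h\in\Gamma$. These facts make $D_\lambda$ comparable to a quasi-metric. Define
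\[
V(Q,P)\coloneqq\sup_{h\in\Gamma}\{(Q-P)h-\lambda Ph^2\},\qquad\text{so that}\quad 0\leq V\leq d_\Gamma\leq2 .
\]
\begin{lemma}\label{lemma:V}
For all probability measures $P,Q,R$ and all $h\in\Gamma$:
\begin{enumerate}
\item $cV(Q,P)\leq D_\lambda(Q\|P)\leq CV(Q,P)$.
\item $Qh^2\leq2Ph^2+\kappa V(Q,P)$ and $Ph^2\leq2Qh^2+2\kappa V(Q,P)$.
\item $V(P,Q)\leq CV(Q,P)$ and $V(Q,P)\leq C\big(V(Q,R)+V(R,P)\big)$.
\end{enumerate}
\end{lemma}

The next lemma collects standard facts from approximation theory.
\begin{lemma}\label{lemma:entropy}
Let $0<t\leq1$.
\begin{enumerate}
\item Every subset of $\Gamma$ contains a sup-norm $t$-net of size at most $\exp(Ct^{-d/s})$.
\item There is a linear space $\mathcal{V}_t$ of smooth functions, of dimension at most $Ct^{-d/s}$, such that each $h\in\Gamma$ is within sup-norm distance $t$ of an element of $\mathcal{V}_t\cap C\Gamma$.
\item The probability measures on $\X$ can be divided into at most $\exp(Ct^{-d/s})$ sets of $d_\Gamma$-diameter at most $t$.
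\end{enumerate}
\end{lemma}

Finally, we need many empirical measures that differ at the scale of their atom spacing.
\begin{lemma}\label{lemma:packing}
Let $1\leq N\leq k$ be integers. There are $k$-point empirical measures $\mu_v$, $v\in T_0$, with $|T_0|\geq2^N$ and the following properties.
\begin{enumerate}
\item For $v\neq v'$ there is a $CN^{1/d}$-Lipschitz function $\beta:\X\to[0,1]$ with $cN^{-s/d}\beta\in\Gamma$ and $(\mu_v-\mu_{v'})\beta\geq1/4$.
\item There is a probability measure $\bar\mu$ with $\mu_v\leq16\bar\mu$ for all $v$.
\end{enumerate}
\end{lemma}

\section{Noise-Sampling Error Bounds for $(f,\Gamma)$-GANs}
We separate the capacity of the generator from the number of data points, and we allow memorization to be approximate.
\begin{definition}
A generator class has \emph{resolution $k$} if $\inf_\theta D_\lambda(\mu\|P_\theta)\leq c_0k^{-s/d}$ for every $k$-point empirical measure $\mu$. The constant $c_0>0$ is fixed in the proof of Lemma \ref{lemma:key}. The \emph{noise gap} of the class is
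\[
S(\Phi)\coloneqq\sup_\theta D_\lambda(P_{\theta,m}\|P_\theta).
\]
\end{definition}
A memorizing class has resolution $n$. Given $k$ and $m$, write
\[
N=\min\{k,m\},\qquad\rho=\sqrt{N/m},\qquad\omega=\omega_{k,m}=\rho N^{-1/d},\qquad\psi=\psi_{k,m}.
\]
Let $\ell$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\lambda\ell^{s+1}\leq\omega$. Then
\begin{gather}
\psi\asymp\ell^{s-1}\omega,\qquad\psi\geq\omega^{2s/(s+1)},\qquad\omega\leq C\ell^{s+1},\label{eq:rel1}\\
\ell=1\ \text{ if }\lambda\leq\omega,\qquad(\omega/\ell)^2\asymp\lambda\psi\ \text{ if }\lambda>\omega.\label{eq:rel2}
\end{gather}
We write $N_0$ for a sufficiently large constant. For $N\geq N_0$,
\begin{equation}\label{eq:range}
\psi\geq k^{-s/d}\quad\Longrightarrow\quad1/\ell\leq N^{2/(3d)}.
\end{equation}
Indeed, $\psi\geq N^{-s/d}$ holds by hypothesis if $N=k$, and by \eqref{eq:rel1} if $N=m$. Also $\psi\leq C\ell^{2s}$ by \eqref{eq:rel1}, so $1/\ell\leq CN^{1/(2d)}$.

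\subsection{A Lower Bound for Every Generator Class}
Let $\Phi$ have resolution $k$. For each measure $\mu_v$ of Lemma \ref{lemma:packing}, choose $\theta_v$ with $D_\lambda(\mu_v\|P_{\theta_v})\leq2c_0k^{-s/d}$. We abbreviate the subscript $\theta_v$ to $v$ and put $\nu_v\coloneqq P_{v,m}-P_v$. The next lemma finds one smooth test function that detects the richness of this family.

\begin{lemma}\label{lemma:key}
Let $N\geq N_0$, let $T\subset T_0$ have $\lfloor e^{N/800}\rfloor$ elements, and let $j_0\geq0$ be an integer with $2^{j_0}\leq N^{2/(3d)}$. There is a function $u(x)=\cos(2^jx_i)$ or $\sin(2^jx_i)$, with $0\leq j\leq j_0$, such that
\[
\Rad_{\{u\circ\Phi_v:v\in T\},P_Z,m}\geq c2^{j_0}\omega
\qquad\text{and}\qquad
\mathbb{P}\Big(\max_{v\in T}|\nu_vu|\geq c2^{j_0}\omega\Big)\geq0.99 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the generators are separated.} Let $v\neq v'$, and take $\beta$ from Lemma \ref{lemma:packing}. Testing $V(\mu_v,P_v)$ against $\pm cN^{-s/d}\beta$ gives $|(\mu_v-P_v)\beta|\leq C(c_0+N^{-s/d})$. The same holds for $v'$. Fix $c_0$ so that this is at most $1/40$ for $N\geq N_0$. Then
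\[
\E[\beta(\Phi_v(Z))-\beta(\Phi_{v'}(Z))]\geq1/5 .
\]
The integrand is at most $1$, so it is at least $1/10$ with probability at least $1/10$. By the Lipschitz bound on $\beta$, there is an integer $J\geq j_0$, with $2^J\asymp N^{1/d}$ and independent of $v,v'$, such that
\[
P_Z\big(|\Phi_v-\Phi_{v'}|_\infty\geq2^{-J}\big)\geq1/10 .
\]
By Hoeffding's inequality, with probability at least $1-|T|^2e^{-m/200}\geq1/2$, each pair in $T$ is separated in this way on at least $m/20$ of the noise samples. Fix such a sample.

\emph{Step 2: a sum of Rademacher complexities is large.} Let $\mathcal{U}$ consist of the functions $\cos(2^jx_i)$ and $\sin(2^jx_i)$ with $0\leq j\leq J$ and $1\leq i\leq d$. If $x,y\in\X$ and $|x-y|_\infty\geq2^{-J}$, then $2^j|x_i-y_i|\in[1,2)$ for some such $i,j$. Hence $\sum_{u\in\mathcal{U}}|u(x)-u(y)|^2\geq4\sin^2(1/2)>0.9$. Writing $\|\cdot\|_m$ for the empirical $L^2$ norm, we get
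\begin{equation}\label{eq:separated}
\sum_{u\in\mathcal{U}}\|u\circ\Phi_v-u\circ\Phi_{v'}\|_m^2\geq1/25\qquad\text{for distinct }v,v'\in T.
\end{equation}
Let $\widehat R_u\geq0$ be the empirical Rademacher complexity of $\{u\circ\Phi_v:v\in T\}$, and put $\widehat R=\sum_u\widehat R_u$. If $\widehat R_u=0$, then all these functions agree on the sample, and we discard $u$. For each remaining $u$ let $\alpha_u=\widehat R_u/(200\widehat R)$. Choose a maximal $\sqrt{\alpha_u}$-separated subset of $\{u\circ\Phi_v\}$ for $\|\cdot\|_m$, and let $M_u$ be its size.

Assign to each $v$ a nearest point in each of these subsets. Since $4\sum_u\alpha_u=1/50$, \eqref{eq:separated} shows that this assignment is injective. Thus $\sum_u\log M_u\geq\log|T|\geq N/1000$, and some $u$ has $\log M_u\geq\alpha_uN/5$. Sudakov minoration (Theorem \ref{thm:tools}(1)) gives
\[
\widehat R_u\geq c\min\Big\{\sqrt{\alpha_u\log M_u/m},\ \alpha_u\Big\}\geq c\,\alpha_u\rho .
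\]
By the definition of $\alpha_u$, this says $\widehat R\geq c\rho$. Now average over the sample. If $R_j$ denotes the sum of $\E\widehat R_u$ over the $2d$ functions of frequency $2^j$, we obtain $\sum_{j=0}^JR_j\geq c\rho$.

\emph{Step 3: passing to a low frequency.} For an integer $M\geq1$, both $\cos M\phi$ and $\sin M\phi$ are $M$-Lipschitz functions of $(\cos\phi,\sin\phi)$. Vector contraction (Theorem \ref{thm:tools}(2)) therefore gives $R_j\leq2\sqrt2\,2^{j-j_0}R_{j_0}$ for $j\geq j_0$. Hence
\[
c\rho\leq(j_0+6\cdot2^{J-j_0})\max_{j\leq j_0}R_j\leq C2^{-j_0}N^{1/d}\max_{j\leq j_0}R_j ,
\]
where we used $2^{J-j_0}\geq cN^{1/(3d)}\geq cj_0$. This proves the first claim.

By desymmetrization, the Rademacher complexity in that claim is at most $2\E\max_v|\nu_vu|+m^{-1/2}$. Since $\omega\geq N^{1/6}m^{-1/2}$, the last term is negligible. McDiarmid's inequality, with bounded differences $2/m$, now gives the second claim.
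\end{proof}

\begin{theorem}[Lower Bound on the Noise Terms]\label{thm:gap}
Let $\Phi$ have resolution $k$, and let $N\geq N_0$. Then $\Rad_{\Gamma\circ\Phi,P_Z,m}\geq c\,\omega$. If $\psi\geq k^{-s/d}$, then also $S(\Phi)\geq c\,\psi$ with probability at least $0.99$.
\end{theorem}
\begin{proof}
For the first claim, take $j_0=0$ in Lemma \ref{lemma:key}. For the second, take $2^{-j_0}=\ell$, which \eqref{eq:range} allows. We have $\pm t\ell^su\in\Gamma$ for all $t$ below a positive constant. Since $\lambda\ell^{2s}\leq\ell^{s-1}\omega$,
\begin{equation}\label{eq:witness}
|(Q-P)u|\geq c\,\omega/\ell\quad\Longrightarrow\quad V(Q,P)\geq(ct-t^2)\ell^{s-1}\omega\geq c'\psi
\end{equation}
for a suitable constant $t$. Apply this to $(P_{v,m},P_v)$ and use Lemma \ref{lemma:V}(1).
\end{proof}

\subsection{From the Noise Gap to the GAN Error}
A large noise gap does not immediately make the GAN inaccurate, because the offending measure $P_{v,m}$ depends on the noise and the target must not. We now show that a single target is affected for most noise samples.

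\begin{theorem}[Small Training Loss with Large Error]\label{thm:target}
Let $s>d/(d-2)$. There are constants $\gamma,C_0>0$ with the following property. Suppose that $\Phi$ has resolution $k$, $N\geq N_0$ and $\psi\geq C_0k^{-s/d}$. Then there are a non-random target $Q$ and a number $\delta\geq c\psi$ such that, for each $n$, with probability at least $3/4$ some $\theta$ satisfies
\[
D_\lambda(Q_n\|P_{\theta,m})\leq C\big(r_n+k^{-s/d}+N^{-\gamma}\delta\big)
\qquad\text{and}\qquad D_\lambda(Q\|P_\theta)\geq c\,\delta .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: parameters.} Put $\tau=C_1N^{-s/d}+N^{-\gamma}\psi$. We take $C_1\geq1$ so large that the counts in parts 1 and 3 of Lemma \ref{lemma:entropy}, at scale $\tau$, are at most $2^{N/2}$. If $N=m$, then \eqref{eq:rel1} and $s>1$ give $N^{-s/d}\leq N^{-\gamma}\psi$ for small $\gamma$. So in all cases
\begin{equation}\label{eq:tau}
\tau\leq C(k^{-s/d}+N^{-\gamma}\psi).
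\end{equation}
The constants $C_0$ and $N_0$ are chosen last, and they make $\tau/\psi$ as small as we wish.

Let $t=\tau/\rho\leq1$, $L=t^{-d/s}\log N$ and $\eta=N^{-1/d}/\ell$. Then
\[
t\geq cN^{-\gamma}\ell^s\eta,\qquad\ell^{-d}=N\eta^d,\qquad(\omega/\ell)^2=N\eta^2/m,
\]
and $\eta\leq N^{-1/(3d)}$ by \eqref{eq:range}. Our hypothesis on $s$ says that $d-2-d/s>0$. Thus, for a sufficiently small constant $\gamma$,
\begin{equation}\label{eq:L}
L/m\leq CN^{\gamma d/s}(\log N)\,\eta^{d-2-d/s}(\omega/\ell)^2\leq CN^{-2\gamma}(\omega/\ell)^2 .
\end{equation}

By Lemma \ref{lemma:entropy}(3) and the pigeonhole principle, there is $T\subset T_0$ of size $\lfloor e^{N/800}\rfloor$ with
\begin{equation}\label{eq:close}
d_\Gamma(P_v,P_{v'})\leq\tau\qquad\text{for all }v,v'\in T.
\end{equation}
Let $\Omega_0$ be the event in Lemma \ref{lemma:key}, for this $T$ and $2^{-j_0}=\ell$. Let $\Omega_1$ be the event that every $\nu=\nu_v$, $v\in T$, satisfies
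\begin{equation}\label{eq:equi}
|\nu(h-h')|\leq3\rho\|h-h'\|_\infty+10\tau\qquad\text{for all }h,h'\in\Gamma .
\end{equation}
For a fixed function $g$, Hoeffding's inequality gives $\mathbb{P}(|\nu_vg|>3\rho\|g\|_\infty)\leq2e^{-9N/2}$. A union bound over $v$, and over differences $g$ of points in a $\tau$-net of $\Gamma$, shows that $\mathbb{P}(\Omega_1)\geq0.99$.

\emph{Step 2: the target.} Give $\mathcal{V}_t$ the norm whose unit ball is the set $\mathcal{V}_t\cap C\Gamma$ of Lemma \ref{lemma:entropy}(2). Differences of probability measures lie in a ball of constant radius in the dual space. Divide this ball into at most $(C/\tau)^{\dim\mathcal{V}_t}\leq e^{CL}$ Borel cells of diameter at most $\tau$. If $\nu,\nu'$ lie in the same cell and both satisfy \eqref{eq:equi}, then Lemma \ref{lemma:entropy}(2) and $\rho t=\tau$ give $\sup_{h\in\Gamma}|(\nu-\nu')h|\leq C\tau$.

Let $\hat v$ be the first maximizer of $|\nu_vu|$ in $T$. There is an event $\Omega_*\subset\Omega_0\cap\Omega_1$, with $\mathbb{P}(\Omega_*)\geq e^{-CL}$, on which $\nu_{\hat v}$ lies in one fixed cell. Fix one outcome in $\Omega_*$, and let $v_*$ and $\nu_*$ be the values of $\hat v$ and $\nu_{\hat v}$ there. Define the non-random quantities
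\[
Q\coloneqq P_{v_*}+\nu_*,\qquad\delta\coloneqq V(Q,P_{v_*}).
\]
The measure $Q$ is a realization of $P_{v_*,m}$, so it is a probability measure. By \eqref{eq:witness}, $\delta\geq c\psi$. By \eqref{eq:close} and Lemma \ref{lemma:V},
\begin{equation}\label{eq:far}
D_\lambda(Q\|P_v)\geq c\delta-C\tau\geq c'\delta\qquad\text{for all }v\in T.
\end{equation}
Put $\xi_v=\nu_v-\nu_*$. Then
\begin{equation}\label{eq:xi}
P_{v,m}-Q=\xi_v+(P_v-P_{v_*}),\qquad\text{and}\qquad\sup_{h\in\Gamma}|\xi_{\hat v}h|\leq C\tau\ \text{ on }\Omega_* .
\end{equation}

\emph{Step 3: localization.} Let $a^2=\min\{1,\delta/\lambda\}$, with $a=1$ if $\lambda=0$, and let $\Gamma_*=\{h\in\Gamma:Qh^2\leq a^2\}$. Note that $\tau\leq\delta\leq2a^2$. Lemma \ref{lemma:V}(2) and \eqref{eq:close} give
\begin{equation}\label{eq:var}
P_vh^2\leq2a^2+2\kappa\delta+\kappa\tau\leq Ca^2\qquad(h\in\Gamma_*,\ v\in T).
\end{equation}
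In both cases of \eqref{eq:rel2}, $\delta\geq c\psi$ implies $a\omega/\ell\leq C\delta$ and $(\omega/\ell)^2\leq C\delta$. Hence \eqref{eq:L} gives
\begin{equation}\label{eq:small}
a\sqrt{L/m}+L/m\leq CN^{-\gamma}\delta .
\end{equation}

\emph{Step 4: amplification.} Let $\mathcal{N}\subset\Gamma_*$ be a sup-norm $t$-net that contains $0$ and has size at most $e^{CL}$. Put $\mathcal{N}'=\mathcal{N}\cup\{h^2:h\in\mathcal{N}\}$, and define the following functions of the noise sample:
\[
F_v\coloneqq\frac1m\log\sum_{g\in\mathcal{N}'}\exp(m\,\xi_vg),\qquad F\coloneqq\min\Big\{a^2,\ \min_{v\in T}F_v\Big\}.
\]
We have $0\leq\max_{g\in\mathcal{N}'}\xi_vg\leq F_v\leq\max_{g\in\mathcal{N}'}\xi_vg+CL/m$. Let a superscript $(i)$ indicate that $Z_i$ is replaced by an independent copy $Z_i'$, and let $\E'$ denote expectation over the copies. We claim that, for every sample,
\begin{equation}\label{eq:ES}
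\sum_{i=1}^m\E'(F^{(i)}-F)_+^2\leq Ca^2/m .
\end{equation}
The left side vanishes if $F=a^2$. Otherwise $F=F_v<a^2$ for some $v$. Let $p_g$ be probability weights proportional to $\exp(m\,\xi_vg)$, and let $\Delta_ig=g(\Phi_v(Z_i'))-g(\Phi_v(Z_i))\in[-2,2]$. Then
\[
F^{(i)}-F\leq F_v^{(i)}-F_v=\frac1m\log\sum_gp_ge^{\Delta_ig}\leq\frac4m\sum_gp_g|\Delta_ig| .
\]
By Jensen's inequality, the left side of \eqref{eq:ES} is at most
\[
\frac{32}{m}\max_{g\in\mathcal{N}'}(P_vg^2+P_{v,m}g^2)\leq\frac{32}{m}\max_{h\in\mathcal{N}}(P_vh^2+P_{v,m}h^2).
\]
The first term is controlled by \eqref{eq:var}. For the second, $h^2\in\mathcal{N}'$ gives $\xi_vh^2\leq F_v<a^2$, so \eqref{eq:xi} yields $P_{v,m}h^2\leq2a^2+\kappa\tau$. This proves \eqref{eq:ES}.

Theorem \ref{thm:tools}(3) now gives $\mathbb{P}(F<\E F-x)\leq\exp(-cmx^2/a^2)$. On $\Omega_*$, which has probability at least $e^{-CL}$, we have $F\leq C(\tau+L/m)$ by \eqref{eq:xi}. Together with \eqref{eq:small}, these facts imply
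\[
\E F\leq C\big(\tau+L/m+a\sqrt{L/m}\big)\leq C(\tau+N^{-\gamma}\delta).
\]

\emph{Step 5: conclusion.} By Markov's inequality, with probability at least $0.89$ the event $\Omega_1$ occurs and $F\leq C(\tau+N^{-\gamma}\delta)<a^2$. Then $F=F_v$ for some $v$. We pass from $\mathcal{N}$ to $\Gamma_*$ by applying \eqref{eq:equi} to $\nu_v$ and $\nu_*$. Using also \eqref{eq:close} and \eqref{eq:xi}, we obtain
\[
\sup_{h\in\Gamma_*}(P_{v,m}-Q)h\leq\tau'\coloneqq C(\tau+N^{-\gamma}\delta)\leq\delta .
\]
If $h\in\Gamma\setminus\Gamma_*$, then $a<\sigma\coloneqq(Qh^2)^{1/2}\leq1$, and so $\delta=\lambda a^2$. Since $(a/\sigma)h\in\Gamma_*$, we get $(P_{v,m}-Q)h\leq\lambda a\sigma\leq\lambda Qh^2$. It follows that $V(P_{v,m},Q)\leq\tau'$, and hence $D_\lambda(Q\|P_{v,m})\leq C\tau'$ by Lemma \ref{lemma:V}.

Finally, $D_\lambda(Q_n\|P_{v,m})\leq d_\Gamma(Q_n,Q)+D_\lambda(Q\|P_{v,m})$, and $d_\Gamma(Q_n,Q)\leq Cr_n$ with probability at least $0.9$. In view of \eqref{eq:tau} and \eqref{eq:far}, the parameter $\theta_v$ has both required properties.
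\end{proof}

\subsection{A Generator Class That Attains the Lower Bound}
Let $P_Z=\pi$ be uniform on $\{1,\dots,k\}$, and let $\Phi_\theta(i)=\theta_i$ for $\theta\in\X^k$. For each $k$-point empirical measure $\mu$, the parameter set $\Theta$ contains one list of its atoms, with multiplicity. Only the order of the list remains to be chosen.

If $\mu$ lies near a level set of a discriminator, that discriminator can have a large slope and a small variance. We therefore sort in coordinates adapted to $L^2(\mu)$.

Partition $\X$ into $K=\ell^{-d}$ cubes $U$ of side $\ell$, with centers $x_U$. If $\mu(U)>0$, let $\mu_U$ be the conditional distribution on $U$. Choose polynomials $p_1,\dots,p_r$ of degree at most $q$ that form an orthonormal basis for the image of all such polynomials in $L^2(\mu_U)$. Set
\[
\Pi_U(x)\coloneqq\big(p_1(x),\dots,p_r(x),(x-x_U)/\ell\big).
\]
For $b=0,1,\dots$, let the \emph{group} $G_{b,U}$ consist of the atoms $x\in U$ with $2^b\leq1+|\Pi_U(x)|<2^{b+1}$. Since $\mu_U|\Pi_U|^2\leq C$,
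\begin{equation}\label{eq:mass}
\mu(G_{b,U})\leq C4^{-b}\mu(U).
\end{equation}
List the groups one after another, in order of increasing $b$. Within $G_{b,U}$, list the atoms by a depth-first traversal of the dyadic cubes containing the points $2^{-b-1}\Pi_U(x)\in(-1,1)^{r+d}$. The atoms belonging to any one dyadic cube are then consecutive. Call the resulting class $\Phi^*$. It reproduces every $k$-point empirical measure exactly.

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
For all $k,m\geq1$ and $\lambda\in[0,1]$, we have $\E S(\Phi^*)\leq C\psi$.
\end{theorem}
\begin{proof}
Fix $\theta\in\Theta$ and $h\in\Gamma$, and write $\mu=P_\theta$ and $g=h\circ\Phi_\theta$. Put
\[
\sigma=\|h\|_{L^2(\mu)}+\ell^s,\qquad\sigma_U=\|h\|_{L^2(\mu_U)}+\ell^s,
\]
so that $\sum_U\mu(U)\sigma_U^2\leq\sigma^2$. Let $p=8/7$. Norms and inner products of functions on $\{1,\dots,k\}$ are taken with respect to $\pi$.

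\emph{Step 1: oscillation within a group.} On $U$, the function $h$ is its Taylor polynomial of degree $q$ plus a remainder that is bounded by $C\ell^s$ and is $C\ell^{s-1}$-Lipschitz. On the atoms in $U$, the Taylor polynomial equals a combination of $p_1,\dots,p_r$ whose coefficient vector has norm at most $C\sigma_U$. Hence
\[
|h(x)-h(y)|\leq C\sigma_U|\Pi_U(x)-\Pi_U(y)|\qquad\text{for all atoms }x,y\in U.
\]
For $x\in G_{b,U}$, the dyadic cube of side $2^{-i}$ containing $2^{-b-1}\Pi_U(x)$ is determined by the signs of $O(2^i)$ polynomials of bounded degree in $x\in\mathbb{R}^d$. By Theorem \ref{thm:tools}(4), at most $C2^{id}$ such cubes occur. So the positions occupied by $G_{b,U}$ split into at most $C2^{id}$ intervals, on each of which $g$ oscillates by at most $C2^{b-i}\sigma_U$. The oscillation on the whole group is at most $C2^b\sigma_U$.

It follows that, among any $M$ disjoint intervals $I$ inside the group, the $z$-th largest oscillation is at most $C2^b\sigma_Uz^{-1/d}$. Therefore
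\begin{equation}\label{eq:osc}
\sum_I(\osc_Ig)^p\leq C(2^b\sigma_U)^pM^{1-p/d}.
\end{equation}

\emph{Step 2: approximation by block averages.} Let $J=\lceil\log_2N\rceil$. Repeatedly halve $\{1,\dots,k\}$ as evenly as possible, discarding empty blocks, to obtain nested partitions $\mathcal{D}_0,\dots,\mathcal{D}_J$ into intervals. Each $I\in\mathcal{D}_j$ has $2^{-j-1}\leq\pi(I)\leq2^{-j+1}$. If $k\leq m$, then $\mathcal{D}_J$ consists of singletons. Let $g_j$ be the block average of $g$ on $\mathcal{D}_j$.

Call a block \emph{inner} if it lies within one group. A group $G$ contains at most $2^{j+1}\mu(G)$ blocks of $\mathcal{D}_j$. By \eqref{eq:mass} and \eqref{eq:osc},
\begin{align}
\sum_{I\in\mathcal{D}_j\text{ inner}}\pi(I)(\osc_Ig)^p
&\leq C2^{-jp/d}\sum_U\sigma_U^p\,\mu(U)^{1-p/d}\sum_{b\geq0}2^{b(p-2+2p/d)}\notag\\
&\leq C\sigma^p(K2^{-j})^{p/d}.\label{eq:inner}
\end{align}
The series converges because $p-2+2p/d\leq-2/21$. For the sum over $U$ we applied H\"older's inequality to $(\mu(U)\sigma_U^2)^{p/2}\cdot\mu(U)^{1-p/2-p/d}\cdot1^{p/d}$.

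Now suppose that $x\coloneqq K2^{-j}<1$, and let $b_0=\lceil\log_2(1/x)\rceil$. A block that is not inner either contains the last position of a group with $b<b_0$, or lies in the final segment formed by the groups with $b\geq b_0$. That segment has mass at most $C4^{-b_0}$. The number of such blocks is thus at most
\begin{equation}\label{eq:boundary}
Kb_0+C2^j4^{-b_0}\leq CK\log(2/x).
\end{equation}
Their union $B$ has $\pi(B)\leq Cx\log(2/x)$. Since $1/p-1/2=3/8>1/d$,
\[
\|(g-g_j)1_B\|_p\leq\|g\|_2\,\pi(B)^{3/8}\leq C\sigma x^{1/d}.
\]
Combining this with \eqref{eq:inner} gives
\begin{equation}\label{eq:approx}
\|g-g_j\|_p\leq C\sigma\,2^{-j/d}/\ell .
\end{equation}
This also holds when $x\geq1$, because $\|g-g_j\|_p\leq\|g\|_2\leq\sigma$.

\emph{Step 3: pairing with the noise.} Let $\pi_m$ be the empirical measure of the noise, and let $w_j=\pi_m(I)/\pi(I)$ on $I\in\mathcal{D}_j$. Then
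\[
(P_{\theta,m}-P_\theta)h=\sum_{j=1}^J\langle w_j-1,\,g_j-g_{j-1}\rangle+\pi_m(g-g_J).
\]
The last term vanishes if $k\leq m$. Otherwise its absolute value is at most $\sum_{I\in\mathcal{D}_J}\pi_m(I)\osc_Ig$. We apply H\"older's inequality with exponents $8$ and $p$, using \eqref{eq:approx} and \eqref{eq:inner}. On the non-inner blocks of $\mathcal{D}_J$ we use $|g|\leq1$ and \eqref{eq:boundary}, or the trivial count $K$ if $2^J\leq K$. This gives
\begin{equation}\label{eq:local}
|(P_{\theta,m}-P_\theta)h|\leq C\big(\|h\|_{L^2(P_\theta)}+\ell^s\big)W/\ell+CW',
\end{equation}
where
\[
W=\sum_{j=1}^J2^{-j/d}\|w_j-1\|_8+1_{\{m<k\}}2^{-J/d}\|w_J\|_8,\qquad
W'=1_{\{m<k\}}K\log(2m)\max_{I\in\mathcal{D}_J}\pi_m(I).
\]
Neither $W$ nor $W'$ depends on $\theta$ or $h$.

Each $m\pi_m(I)$ is binomial with mean at least $1/4$, so $\E\|w_j-1\|_8^8\leq C(2^j/m)^4$. As $d>2$, summing the geometric series gives $\E W^2\leq C\omega^2$.

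If $m<k$, there are at most $2m$ blocks at level $J$, and their counts have means at most $2$. Hence $\E\max_I\pi_m(I)\leq C\log(2m)/m$. In this case \eqref{eq:rel1} gives $K\leq Cm^{1/(s+1)}$, and so
\[
\E W'\leq Cm^{-\frac{s}{s+1}}\log^2(2m)\leq Cm^{-\frac{2s}{(s+1)d}}\leq C\psi .
\]

If $\lambda\leq\omega$, then $\ell=1$ and $\psi=\omega$, and \eqref{eq:local} gives $S(\Phi^*)\leq C(W+W')$. If $\lambda>\omega$, subtract $\lambda P_\theta h^2$ in \eqref{eq:local} and maximize over $\|h\|_{L^2(P_\theta)}$. This gives
\[
S(\Phi^*)\leq C\Big(\frac{W^2}{\lambda\ell^2}+\ell^{s-1}W+W'\Big).
\]
In both cases the expectation is at most $C\psi$, by \eqref{eq:rel1} and \eqref{eq:rel2}.
\end{proof}

\subsection{Optimal Error Bounds}
\begin{theorem}[Optimal $(f,\Gamma)$-GAN Error Bounds]\label{thm:main}
Under Assumption \ref{assump}, let $s>d/(d-2)$. There is a constant $A_0$ such that, for every $A\geq A_0$, all sufficiently large $n,m$, and all $\lambda\in[0,1]$:
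\begin{enumerate}
\item The estimate \eqref{eq:main1} holds.
\item If $s<d/2$, the estimate \eqref{eq:main2} holds.
\end{enumerate}
The lower bounds hold for every $A\geq1$. The implied constants and the threshold for $n,m$ depend only on $(d,s,f,A)$.
\end{theorem}
\begin{proof}
\emph{A general upper bound.} Use $\Phi^*$ with any $k$. Given $Q$, there is a $k$-point empirical measure $P_{\theta_0}$ with $d_\Gamma(Q,P_{\theta_0})\leq Cr_k$, since a random one satisfies this on average. By Lemma \ref{lemma:V}, every $\theta$ satisfies
\begin{align*}
D_\lambda(Q\|P_\theta)&\leq d_\Gamma(Q,Q_n)+C\big(D_\lambda(Q_n\|P_{\theta,m})+S(\Phi^*)\big),\\
D_\lambda(Q_n\|P_{\theta,m})&\leq\epsilon_{opt}(\theta)+D_\lambda(Q_n\|P_{\theta_0,m})\leq\epsilon_{opt}(\theta)+d_\Gamma(Q_n,P_{\theta_0})+CS(\Phi^*).
\end{align*}
Let $A_0\geq1$ be the constant in the first line. For $A\geq A_0$, Theorem \ref{thm:upper} gives
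\begin{equation}\label{eq:Eupper}
\mathcal{E}_A(\Phi^*)\leq C(r_n+r_k+\psi_{k,m}).
\end{equation}

\emph{A general lower bound.} Let $Y_Q$ denote the supremum over $\theta$ in \eqref{eq:E}, viewed as a function of the two samples. Letting $\epsilon_{opt}(\theta)$ tend to zero shows that
\begin{equation}\label{eq:Y}
Y_Q\geq\inf_\theta D_\lambda(Q\|P_\theta)\geq0 .
\end{equation}
Also $\epsilon_{opt}(\theta)\leq D_\lambda(Q_n\|P_{\theta,m})$. If $\Phi$ has resolution $k$ and $N$ is large in terms of $A$, Theorem \ref{thm:target} therefore gives
\begin{equation}\label{eq:Elower}
\mathcal{E}_A(\Phi)\geq c\,\psi_{k,m}-CA(r_n+k^{-s/d}).
\end{equation}
When $\psi_{k,m}<C_0k^{-s/d}$, this holds trivially after enlarging $C$. Taking $k=n$ in \eqref{eq:Eupper} and \eqref{eq:Elower} proves part 1.

\emph{Part 2.} Now $r_k=k^{-s/d}$. Let
\[
k_*=\max\Big\{m^{\frac{d}{d+2s-2}},\ \big(\lambda^{1-1/s}m\big)^{\frac{d}{d+s-1}}\Big\}\leq m .
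\]
Substitution in \eqref{eq:rates} shows that $\psi_{k_*,m}=k_*^{-s/d}$, and this is the minimum in \eqref{eq:main2}. The upper bound follows from \eqref{eq:Eupper} with $k=\lceil k_*\rceil$.

For the lower bound, let $\Phi$ be arbitrary and put $k=\lceil Mk_*\rceil$, where $M$ is a large constant depending on $A$. If $\Phi$ does not have resolution $k$, then \eqref{eq:Y} gives $\mathcal{E}_A(\Phi)\geq c_0k^{-s/d}$. If it does, we apply \eqref{eq:Elower} with $\psi_{k,m}\geq k_*^{-s/d}$ and $k^{-s/d}\leq M^{-s/d}k_*^{-s/d}$. In either case
\[
\mathcal{E}_A(\Phi)+n^{-s/d}\geq c_Ak_*^{-s/d}.
\]

It remains to show that $\mathcal{E}_A(\Phi)\geq cn^{-s/d}$, which is a standard testing argument. Take the measures of Lemma \ref{lemma:packing} with $N=k=5n$, and let $y>\mathcal{E}_A(\Phi)$. By Markov's inequality, the set $E_v=\{Y_{\mu_v}\leq2y\}\subset\X^n\times\mathcal{Z}^m$ has probability at least $1/2$ under $\mu_v^n\otimes P_Z^m$. If these sets were disjoint, we would have
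\[
2^{5n-1}\leq16^n\sum_v(\bar\mu^n\otimes P_Z^m)(E_v)\leq2^{4n},
\]
which is false for $n\geq2$. So some sample lies in $E_v\cap E_{v'}$ with $v\neq v'$. For this sample choose $\theta$ with $A\epsilon_{opt}(\theta)\leq y$. Both $D_\lambda(\mu_v\|P_\theta)$ and $D_\lambda(\mu_{v'}\|P_\theta)$ are then at most $3y$, so $V(\mu_v,\mu_{v'})\leq Cy$. On the other hand, Lemma \ref{lemma:packing}(1) gives $V(\mu_v,\mu_{v'})\geq cn^{-s/d}$ for large $n$. This completes the proof.
\end{proof}

\begin{remark}[Reverse GANs]
By Lemma \ref{lemma:V}, exchanging the arguments of $D_\lambda$ changes it by at most a constant factor. The same proof therefore gives Theorem \ref{thm:main} for the reverse GAN, which minimizes $D_\lambda(P_{\theta,m}\|Q_n)$.
\end{remark}

\section{Conclusion}
For H\"older discriminators, the memorization hypothesis forces the noise term in Birrell's bound to be at least of order $\omega_{n,m}$. For a fixed nonlinear objective, the best possible replacement has order $\omega_{n,m}^{2s/(s+1)}$. Along the family $f/\lambda$, the IPM order persists only while $\lambda=O(\omega_{n,m})$.

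These results have some limitations. Like the bound that they examine, they concern one fixed noise sample and approximate minimizers. We prove no lower bound for a particular exact minimizer, or for training that redraws the noise. Our upper bound multiplies the optimization error by a constant. Finally, Theorems \ref{thm:gap} and \ref{thm:upper} determine the optimal noise gap for all $s\geq1$ in the range $\psi\geq k^{-s/d}$, but we have transferred the lower bound to the GAN error only for $s>d/(d-2)$.

\appendix
\section{Rademacher Complexity and Other Tools}\label{app:tools}
Let $\varepsilon_i$ and $\varepsilon_{ij}$ be independent uniform signs. The empirical Rademacher complexity of a class $\mathcal{G}$ is $\E_\varepsilon\sup_{g\in\mathcal{G}}\frac1m\sum_i\varepsilon_ig(Z_i)$. Its expectation over independent $Z_i\sim P$ is $\Rad_{\mathcal{G},P,m}$.

\begin{theorem}\label{thm:tools}\leavevmode
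\begin{enumerate}
\item \citep[Theorem 6.4.1]{Talagrand} If $y^1,\dots,y^M\in[-1,1]^m$ have pairwise Euclidean distances at least $a$, then
\[
\E\max_v\sum_i\varepsilon_iy^v_i\geq c\min\{a\sqrt{\log M},\,a^2\},
\]
where $c$ is universal.
\item \citep{Maurer} Let $v$ range over a finite set. Suppose that $y_i^v\in\mathbb{R}$ and $x_i^v\in\mathbb{R}^2$ satisfy $|y_i^v-y_i^{v'}|\leq M|x_i^v-x_i^{v'}|$ for all $i,v,v'$. Then
\[
\E\max_v\sum_i\varepsilon_iy_i^v\leq\sqrt2\,M\,\E\max_v\sum_{i,j}\varepsilon_{ij}x^v_{ij}.
\]
\item \citep{BLM} Let $F$ be a bounded function of independent variables. In the notation of \eqref{eq:ES}, if $\sum_i\E'(F^{(i)}-F)_+^2\leq w$ almost surely, then $\mathbb{P}(F<\E F-x)\leq e^{-x^2/(4w)}$ for $x>0$.
\item \citep{Warren,PR} Any $M\geq1$ polynomials of degree at most $D$ on $\mathbb{R}^d$ realize at most $C(d,D)M^d$ sign patterns in $\{-,0,+\}^M$.
\end{enumerate}
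\end{theorem}

\section{Proofs of the Lemmas in Section \ref{sec:properties}}\label{app:proofs}
\begin{proof}[Proof of Lemma \ref{lemma:V}]
Testing $V$ against $\pm th$ gives
\begin{equation}\label{eq:scale}
|(Q-P)h|\leq V(Q,P)/t+t\lambda Ph^2\qquad(h\in\Gamma,\ 0<t\leq1).
\end{equation}

1. The case $\lambda=0$ is immediate, so let $\lambda>0$. Put $z_0=f'(1)$ and $\phi(z)=f^*(z_0+z)-z_0-z$. The function $\phi$ is convex and nonnegative, and $\phi(0)=0$. It is comparable to $z^2$ near $0$, because $f''$ is continuous and positive near $1$. Being convex and finite on $[-2,2]$, it is comparable to $z^2$ on that whole interval. Using $(f/\lambda)^*(z)=f^*(\lambda z)/\lambda$ and shifting the variable of minimization, we get
\[
\Lambda^P_{f/\lambda}[h]=Ph+\lambda^{-1}\inf_tP\phi(\lambda(h-t)).
\]
The infimum can be restricted to $|t|\leq1$, since $|h|\leq1$ and $\phi$ is monotone on each half-line. Thus
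\[
c\lambda\operatorname{Var}_Ph\leq\Lambda^P_{f/\lambda}[h]-Ph\leq C\lambda\operatorname{Var}_Ph .
\]
Testing $D_\lambda$ against $th$ with $t=\min\{1,1/C\}$ gives $D_\lambda\geq tV$. Conversely, $g=(h-Ph)/2$ belongs to $\Gamma$, and \eqref{eq:scale} gives
\[
Qh-\Lambda^P_{f/\lambda}[h]\leq2(Q-P)g-4c\lambda Pg^2\leq CV(Q,P).
\]

2. Apply \eqref{eq:scale} with $t=1$ to $h^2/\kappa$. Since $h^4\leq h^2$ and $\kappa\geq2$, this gives $|(Q-P)h^2|\leq\kappa V(Q,P)+\frac12Ph^2$. Both claims follow.

3. By \eqref{eq:scale} and part 2,
\begin{align*}
(P-Q)h&\leq2V(Q,P)+\tfrac\lambda2Ph^2\leq(2+\kappa)V(Q,P)+\lambda Qh^2,\\
(Q-P)h&\leq4V(Q,R)+\tfrac\lambda4Rh^2+2V(R,P)+\tfrac\lambda2Ph^2\\
&\leq4V(Q,R)+(2+\kappa/4)V(R,P)+\lambda Ph^2 .
\end{align*}
Take suprema over $h$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:entropy}]
Part 1 is the entropy bound of \citet{KT}.

For part 2, let $\mathcal{V}_t$ consist of the restrictions to $\X$ of the $2$-periodic trigonometric polynomials of degree at most $Ct^{-1/s}$ in each variable. Extend $h$ to a periodic function with H\"older norm at most $C$, and take its de la Vall\'ee Poussin mean in $\mathcal{V}_t$. The kernel is bounded in $L^1$, so the H\"older norm stays bounded. By Jackson's theorem \citep{Timan}, the uniform error at degree $M$ is $O(M^{-s})$, as required.

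For part 3, it suffices to obtain diameter $Ct$ when $t=2^{-I}$. The spaces $\mathcal{V}_{2^{-i}}$ are nested. By part 2, each $h\in\Gamma$ is therefore within $2^{-I}$ of a sum $\sum_{i=0}^Ih_i$, where $h_i\in\mathcal{V}_{2^{-i}}$ and $\|h_i\|_\infty\leq3\cdot2^{-i}$. A probability measure defines a point in the unit ball of the dual of $(\mathcal{V}_{2^{-i}},\|\cdot\|_\infty)$. Classify measures by specifying this point to accuracy $4^{i-I}$, for each $i\leq I$. The logarithm of the number of classes is at most
\[
C\sum_{i\leq I}2^{id/s}(1+I-i)\leq C2^{Id/s}.
\]
Each class has $d_\Gamma$-diameter at most $2^{1-I}+C\sum_{i\leq I}2^{-i}4^{i-I}\leq C2^{-I}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:packing}]
Choose $16N$ points $x_{i,j}\in\X$, with $i\leq N$ and $j\leq16$, whose pairwise distances are at least $cN^{-1/d}$. Choose weights $w_i\in k^{-1}\mathbb{Z}$ that sum to $1$ and satisfy $w_i\geq\lfloor k/N\rfloor/k\geq1/(2N)$. For $v\in\{1,\dots,16\}^N$ put $\mu_v=\sum_iw_i\delta_{x_{i,v_i}}$. Part 2 holds with $\bar\mu=\frac1{16}\sum_{i,j}w_i\delta_{x_{i,j}}$.

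A Hamming ball of radius $N/2$ has at most $2^N16^{N/2}=8^N$ elements. Greedy selection therefore gives a set $T_0$ of at least $2^N$ words with pairwise Hamming distances at least $N/2$.

For distinct $v,v'\in T_0$, let $\beta$ be a sum of disjointly supported smooth bumps of height $1$ and radius $cN^{-1/d}/3$, centered at the points $x_{i,v_i}$ with $v_i\neq v_i'$. Then $\mu_v\beta\geq1/4$ and $\mu_{v'}\beta=0$. The Lipschitz and H\"older bounds follow by scaling.
\end{proof}

\end{document}
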